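\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Individual Sensitivity Preprocessing in Optimal Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitivity preprocessing, introduced by Cummings and Durfee, replaces a black-box function $f$ on databases by a nearby function $g$ whose sensitivity to individual $i$ is at most a chosen parameter $\Delta_i$. Their algorithm evaluates $f$ on all $2^n$ subsets of a database with $n$ entries.

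We determine how much of this cost is necessary. For every $K>1$ and arbitrary $\{\Delta_i\}$, we construct a function $g$ that satisfies their error bound and has individual sensitivities at most $K\Delta_i$. It can be evaluated with $b(K)^{n+o(n)}$ expected steps and subset queries, where
\[
b(K)=1+\frac{2}{K+1}\left(\frac{K-1}{K+1}\right)^{(K-1)/2}<2 .
\]
For example, $b(2)<1.385$ and $b(3)=1.25$. We further show that:
(1) The base $b(K)$ is optimal for every $K$, even for adaptive randomized algorithms, and $K=1$ requires $\Omega(2^n)$ queries.
(2) If the databases are the subsets of a known population of size $N$, and both the queries and the error bound may involve any of them, then the exact sensitivities $\{\Delta_i\}$ can be enforced deterministically with $(5/4)^{N+o(N)}$ steps and queries. The base $5/4$ is optimal for nonadaptive algorithms.
\end{abstract}

\section{Introduction}

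A differentially private algorithm must behave almost identically whether or not any one person contributes data \cite{DMNS06}. The standard way to release a real-valued statistic under this requirement is to add noise in proportion to its sensitivity, the largest change that one entry can cause. This works poorly when a few unusual databases make the sensitivity large. It cannot be used directly when the statistic is a program whose sensitivity is unknown.

Cummings and Durfee \cite{CD20} gave a general remedy. From query access to any $f$ and target sensitivities $\{\Delta_i\}$, they define a function $g$ that meets the targets on every database. The function $g$ agrees with $f$ at $D$ whenever $f$ meets the targets on the subsets of $D$, and it satisfies an instance-specific error bound otherwise. The construction needs no information about the data universe or the range of $f$. Since its output is a function, it can be followed by any mechanism calibrated to sensitivity.

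The price is that computing $g(D)$ requires the value of $f$ on every subset of $D$. Later work avoids this by bounding the range of $f$, or by producing a noisy answer in place of a function. To our knowledge, $2^n$ has remained the best bound for the general problem. In this work we show that any constant-factor slack in the sensitivities gives an exponential speedup, and we find the exact rate of exchange.

\subsection{Our Results}

We say that $g$ has \emph{stretch} $K$ if its sensitivity to each individual $i$ is at most $K\Delta_i$. In a private mechanism, stretch $K$ multiplies the noise by $K$. Error bounds always refer to the original parameters $\{\Delta_i\}$. The main theorem of \cite{CD20} achieves stretch $1$ in time $O((T(n)+n)2^n)$, where $T(n)$ is the time to evaluate $f$.

\subsubsection*{Sparse sensitivity-preprocessing overview}

\begin{theorem}[Informal version of Theorems \ref{thm:queries} and \ref{thm:time}]\label{thm:informal}
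For any $f$, any $\{\Delta_i\}$ and any $K>1$, we give access to a function $g$ that has stretch $K$ and satisfies the error bound of \cite{CD20}. Evaluating $g$ on a database with $n$ entries queries only its subsets and takes expected time
\[
(T(n)+1)\cdot b(K)^n\cdot 2^{O(K\log^2 n)} .
\]
If only queries are counted, $O(n^3b(K)^n)$ suffice in expectation.
\end{theorem}

The function $g$ depends on a random seed, which is independent of the data and may be public. The sensitivity and error guarantees hold with probability one. Some values of the base, rounded up, are as follows.
\[
\begin{array}{c|cccccc}
K & 1 & 1.1 & 1.5 & 2 & 3 & 10\\ \hline
b(K) & 2 & 1.818 & 1.535 & 1.385 & 1.25 & 1.074
\end{array}
\]

The main difficulty is consistency. Once we skip subsets, two neighboring databases see different values of an arbitrary function, and must still give close answers. The proof has three parts.
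\begin{enumerate}
\item A min--max formula turns any suitably nested covering family of subsets, called \emph{hubs}, into a function with stretch $K$.
\item A random construction based on exponential clocks gives such a family for all databases and arbitrary $\{\Delta_i\}$, with $O(n^3b(K)^n)$ hubs in each database in expectation.
\item The formula is expensive to evaluate, but it can be applied to one block of individuals at a time. Random blocks of geometrically decreasing size bring the running time down to nearly the number of queries.
\end{enumerate}

\subsubsection*{Optimality and hardness}

\begin{theorem}[Informal version of Theorem \ref{thm:lower}]
Any algorithm with stretch $K>1$ and the error bound of \cite{CD20} makes at least $b(K)^n/(3(n+1))$ expected queries on some input. For $K=1$ it makes at least $2^n/3$.
\end{theorem}

So some slack is necessary for an exponential improvement of the theorem of \cite{CD20}, and for each amount of slack Theorem \ref{thm:informal} has the best possible base.

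\subsubsection*{Extension to finite populations without stretch}

Suppose that the databases are the subsets of a known population. We can then also query databases that are not contained in the input. If the error bound may refer to these too, no slack is needed.

\begin{theorem}[Informal version of Theorem \ref{thm:cube} and Proposition \ref{prop:cubelower}]\label{thm:informalcube}
For a population of size $N$ and any $\{\Delta_i\}$, there is a deterministic algorithm with stretch $1$ and running time $(T(N)+1)(5/4)^{N+o(N)}$. Its error at $D$ is at most the largest violation by $f$ of a sensitivity constraint between $D$ and another database. No nonadaptive algorithm achieves a smaller base.
\end{theorem}

\subsection{Related Work}

\subsubsection*{Local Lipschitz filters}

Jha and Raskhodnikova \cite{JR13} introduced local Lipschitz filters, which give access to a Lipschitz function that equals the input function whenever the latter is Lipschitz. On $\{0,1\}^N$, both their filter and the recursion of \cite{CD20} make $2^N$ queries at the worst point and $(3/2)^N$ at an average point. Lower bounds of the form $2^{\Omega(N)}$ are proved in \cite{JR13,AJMR15,LLRV25}. For functions with range $[0,r]$, Lange, Linder, Raskhodnikova and Vasilyan \cite{LLRV25} give a filter with $N^{O(r)}$ queries, and a further bounded-range filter appears in \cite{LRSS25}. These bounds give no saving when the range is unrestricted. Theorem \ref{thm:informalcube} improves the upper bound for unrestricted range and determines its base for nonadaptive filters.

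\subsubsection*{Private evaluation of black-box functions}

Kohli and Laskowski \cite{KL23} and Linder, Raskhodnikova, Smith and Steinke \cite{LRSS25} design private mechanisms that query a black box on subsets of the input. Later work treats statistical estimation \cite{SS25}, monotone functions \cite{BLMS26} and vector-valued functions \cite{AAS26}. When one noisy answer with $(\epsilon,\delta)$-privacy is all that is wanted, \cite{LRSS25} needs only $n^{O(\log(1/\delta)/\epsilon)}$ queries, far fewer than we use. Such a mechanism does not supply a function with prescribed sensitivities on all databases, and Theorem \ref{thm:lower} shows that doing so costs exponentially more. Our hard instances hide a small cone of modified values below one subset. Similar ideas appear in the NP-hardness proof of \cite{CD20} and the lower bounds of \cite{LLRV25,LRSS25}.

\subsubsection*{Covering families and hub labelings}

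Both of our constants have arisen in other problems. Esmer, Kulik, Marx, Neuen and Sharma \cite{EKM22} showed that $1+(m-1)^{m-1}/m^m$ is the optimal base for $m$-approximate monotone subset minimization with a membership oracle, and they studied weighted problems in \cite{EKM23}. This number is $b(K)$ for $m=(K+1)/2$, and the counting step of our lower bound is the same covering argument. Their families cover a single known ground set. Ours must be compatible across all databases, and must yield a function of low sensitivity. Covering designs were used for black-box privacy by Steinke and Steinke \cite{SS25}.

The word ``hub'' comes from distance labeling \cite{CHKZ03}. Goldberg, Razenshteyn and Savchenko \cite{GRS13} proved that optimal hub labelings of the hypercube have total size $(2.5+o(1))^N$, which is the origin of the base $5/4$. They need a common hub for the two ends of a shortest path, whereas we need one for all vertices of an arbitrary weighted walk. Our min--max formulas descend from McShane's extension formula \cite{McS34}.

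\subsection{Organization}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} constructs our function and bounds its sensitivity, error and number of queries. Section \ref{sec:opt} proves the matching lower bound, and Section \ref{sec:time} gives the fast implementation. Section \ref{sec:privacy} states the consequence for personalized privacy. Section \ref{sec:cube} treats finite populations, and Section \ref{sec:future} lists open problems.

\section{Preliminaries}\label{sec:prelim}

There is a countable set of individuals. A database is a finite set of entries $x_i$ belonging to distinct individuals, and $i\in D$ means that $D$ has an entry of individual $i$. The data universe $\cD$ is any family of databases that is closed under taking subsets. We write $D+x_i$ and $D-x_i$ for adding and removing an entry.

\begin{definition}[Individual sensitivity \cite{CD20}]
For $f:\cD\to\R$, let $\Delta_i(f)$ be the supremum of $|f(D+x_i)-f(D)|$ over all $D$ and $x_i$ with $i\notin D$ and $D+x_i\in\cD$.
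\end{definition}

Fix non-negative parameters $\{\Delta_i\}$ and let $w(S)=\sum_{i\in S}\Delta_i$. For $D=(x_1,\dots,x_n)$, define
\begin{align*}
V_f(D)&=\max_{S\subseteq D}\big(|f(D)-f(S)|-w(D\setminus S)\big),\\
W_f(D)&=\max_{\sigma}\sum_{k=1}^n\max\big\{|f(D_{\sigma,k})-f(D_{\sigma,k-1})|-\Delta_{\sigma(k)},\,0\big\},
\end{align*}
where $\sigma$ ranges over permutations of $[n]$ and $D_{\sigma,k}=(x_{\sigma(1)},\dots,x_{\sigma(k)})$. The error bound in \cite[Theorem 3.1]{CD20} is $|f(D)-g(D)|\le W_f(D)$. We work with the smaller quantity $V_f(D)$, which is implicit in their optimality analysis.

\begin{definition}
A number $y$ is \emph{bracketed by $f$ at $D$} if there are $S,S'\subseteq D$ with
\[
f(S)+w(D\setminus S)\le y\le f(S')-w(D\setminus S').
\]
\end{definition}

\begin{fact}\label{fact:bracket}
If $y$ is bracketed by $f$ at $D$, then $|f(D)-y|\le V_f(D)\le W_f(D)$.
\end{fact}

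\begin{proof}
We have $f(D)-y\le f(D)-f(S)-w(D\setminus S)$ and $y-f(D)\le f(S')-f(D)-w(D\setminus S')$. This gives the first inequality. For the second, given $S\subseteq D$, choose $\sigma$ that lists $S$ first and write $f(D)-f(S)$ as a telescoping sum.
\end{proof}

Entries with $\Delta_i=0$ can be deleted from the input before anything else is done. The result has sensitivity $0$ to them, and a value bracketed at the reduced database is bracketed at the original one. In Sections \ref{sec:main} and \ref{sec:time} we therefore assume that all $\Delta_i>0$.

Let $T(n)$ bound the time to evaluate $f$ on at most $n$ entries. Real arithmetic, comparisons and sampling an exponential random variable take unit time. Asymptotic bounds are for $n\ge2$. The seed is a countable table of independent random variables, whose entries can be sampled when first read and then stored.

For $K>1$ we write
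\[
m=\frac{K+1}{2},\qquad \theta=\frac{m-1}{m},\qquad b=b(K)=1+\frac{\theta^{m-1}}{m}.
\]
The function $z^{m-1}(1-z)$ on $[0,1]$ is largest at $z=\theta$, so
\begin{equation}\label{eq:b}
1-z^m+z^{m-1}\le b\qquad\text{for all }z\in[0,1].
\end{equation}

\section{Sparse Sensitivity-Preprocessing Function}\label{sec:main}

In this section we define our function, construct the subsets that it queries, and prove its guarantees. Slack helps for the following reason. A subset $S$ far below $D$ constrains $g(D)$ only loosely, so $D$ can afford to learn about $S$ through a somewhat smaller set $R\subseteq S$. One such $R$ serves many sets $S$. In the next definition, $\ell$ plays the role of an upper bound on the weight of the database that is looking at $S$.

\begin{definition}[Hub system]
A \emph{hub system} assigns to each database $S$ and each real $\ell\ge w(S)$ a family $\cH(S,\ell)$ of subsets of $S$, such that:
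\begin{itemize}
\item[(H1)] $\cH(S,\ell)\subseteq\cH(S',\ell')$ whenever $S\subseteq S'$ and $\ell\ge\ell'\ge w(S')$;
\item[(H2)] some $R\in\cH(S,\ell)$ satisfies $w(S\setminus R)\le(m-1)(\ell-w(S))$.
\end{itemize}
We write $\cH(D)=\cH(D,w(D))$.
\end{definition}

\begin{definition}[Sparse Sensitivity-Preprocessing Function]
Given a hub system and $f:\cD\to\R$, define $g=\Phi f$ by
\begin{equation}\label{eq:g}
g(D)=\inf_{\substack{S\subseteq D\\ \ell\ge w(D)}}\Big[\,w(D\setminus S)+(K-1)(\ell-w(S))+\max_{R\in\cH(S,\ell)}\big(f(R)-w(S\setminus R)\big)\Big].
\end{equation}
\end{definition}

By (H1), the only values of $f$ in \eqref{eq:g} are those on $\cH(D)$.

\subsection{Algorithmic Construction}

For a finite set $R$ of individuals, take independent exponential variables $\xi_i$ of rate $\Delta_i$, for $i\in R$, and an independent exponential variable $\zeta$ of rate $1$. Let $M_R=\max_{i\in R}\xi_i$. We call $\zeta/M_R$ a \emph{reach} of $R$. The reach of the empty set is $\infty$. For $t>0$, conditioning on $M_R$ or on $\zeta$ gives
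\begin{equation}\label{eq:pi}
\pi(R,t):=\Pr[\text{reach}>t]=\E\,e^{-tM_R}=\int_0^\infty te^{-t\lambda}\prod_{i\in R}(1-e^{-\lambda\Delta_i})\,d\lambda ,
\end{equation}
where $M_\emptyset=0$.

The seed consists of reaches $r_1(R),r_2(R),\dots$ for every finite $R$, all mutually independent. A database uses the reaches of its set of individuals. For $J\ge1$ let $\rho_J(R)=\max_{j\le J}r_j(R)$. Say that $I$ is \emph{$J$-covered} if
\[
\text{for every }t\ge0\text{ there is }R\subseteq I\text{ with }\quad w(I\setminus R)\le t<\rho_J(R).
\]
This property is preserved as $J$ grows. Let $J(S)$ be the least $J\ge1$ for which every $I\subseteq S$ is $J$-covered, and set
\begin{equation}\label{eq:hubs}
\cH(S,\ell)=\big\{R\subseteq S:\ \theta\,(\ell-w(R))<\rho_{J(S)}(R)\big\}.
\end{equation}

\begin{algorithm}[h!]
\caption{\textsc{SparsePreprocessing}$(f,\{\Delta_i\},K,D)$}\label{alg:main}
\begin{algorithmic}
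\State For $j=1,2,\dots$, read $r_j(R)$ for all $R\subseteq D$, until every $I\subseteq D$ is $j$-covered.
\State Compute $J(S)$ for all $S\subseteq D$.
\State Query $f(R)$ for each $R\in\cH(D)$.
\For{every $S\subseteq D$}
\State Let $L_S$ consist of $w(D)$ and all finite values $w(R)+\rho_{J(S)}(R)/\theta\ge w(D)$ with $R\subseteq S$.
\State Evaluate the bracket in \eqref{eq:g} at $(S,\ell)$ for each $\ell\in L_S$.
\EndFor
\State Output the smallest value found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:queries}
Fix $K>1$ and $\{\Delta_i\}$. With probability one over the seed, for every $f:\cD\to\R$, Algorithm \ref{alg:main} computes a function $g$ such that
\begin{equation}\label{eq:guarantee}
\Delta_i(g)\le K\Delta_i\ \text{ for all }i,\qquad |f(D)-g(D)|\le V_f(D)\le W_f(D)\ \text{ for all }D\in\cD .
\end{equation}
On a database with $n$ entries it makes, in expectation, $O(n^3b^n)$ nonadaptive subset queries and $O(6^n)$ other steps.
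\end{theorem}

The $O(6^n)$ term is removed in Section \ref{sec:time}.

\subsection{Correctness}

We first bound the sensitivity for an arbitrary hub system, and then show that \eqref{eq:hubs} is one.

\begin{lemma}\label{lem:sens}
For any hub system and any $f$, the function $g=\Phi f$ satisfies $\Delta_i(g)\le K\Delta_i$.
\end{lemma}

\begin{proof}
The infimum in \eqref{eq:g} is finite, because the families $\cH(S,\ell)$ are non-empty and $D$ has finitely many subsets. Let $D'=D+x_i$.

If $(S,\ell)$ is admissible for $D$, then $(S,\ell+\Delta_i)$ is admissible for $D'$. The first term of the bracket grows by $\Delta_i$, the second grows by $(K-1)\Delta_i$, and the third does not grow, by (H1). Hence $g(D')\le g(D)+K\Delta_i$.

Now let $(S,\ell)$ be admissible for $D'$. If $i\notin S$, the same pair is admissible for $D$ and has a smaller bracket. If $i\in S$, use $(S-x_i,\ell)$ for $D$. The first term is unchanged and the second grows by $(K-1)\Delta_i$. Every $R\in\cH(S-x_i,\ell)$ lies in $\cH(S,\ell)$ and has $w((S-x_i)\setminus R)=w(S\setminus R)-\Delta_i$. So the third term grows by at most $\Delta_i$, and $g(D)\le g(D')+K\Delta_i$.
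\end{proof}

The next lemma shows that one round of reaches has a fair chance of covering any given scale, however uneven the weights are.

\begin{lemma}\label{lem:mass}
For every finite set $I$ and every $0<t\le w(I)$,
\[
\sum_{R\subseteq I:\ w(I\setminus R)<t}\pi(R,t)\ \ge\ \frac1{|I|+1}.
\]
\end{lemma}

\begin{proof}
Take independent exponential variables $\xi_i$ of rate $\Delta_i$ for $i\in I$, and list $I$ in increasing order of $\xi_i$. Let $R^*$ be the shortest prefix with $w(I\setminus R^*)<t$. It exists because $t>0$, and it is non-empty because $t\le w(I)$.

Fix $R$ with $w(I\setminus R)<t$, and let $y\in R$ be the random index with $\xi_y=M_R$. The event $R^*=R$ occurs exactly when both of the following hold:
\begin{itemize}
\item $w(I\setminus R)+\Delta_y\ge t$, an event $F$ determined by $(\xi_i)_{i\in R}$;
\item $\xi_i>M_R$ for all $i\in I\setminus R$.
\end{itemize}
Given $(\xi_i)_{i\in R}$, the second has probability $e^{-w(I\setminus R)M_R}$. Let $U=\min_{i\in I}e^{-\Delta_i\xi_i}$, so that $U\le e^{-\Delta_yM_R}$. Then
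\[
\E\big[\one[R^*=R]\,U\big]\le\E\big[\one_F\,e^{-(w(I\setminus R)+\Delta_y)M_R}\big]\le\E\,e^{-tM_R}=\pi(R,t).
\]
Sum over $R$. The left side becomes $\E U$, which is $1/(|I|+1)$ since $U$ is the minimum of $|I|$ independent uniform variables on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:system}
If $|D|=n$, then $\E J(D)=O(n^2)$. With probability one, \eqref{eq:hubs} is a hub system.
\end{lemma}

\begin{proof}
Fix $I\subseteq D$ and let $0=t_0<\dots<t_q=w(I)$ be the distinct values of $w(I\setminus R)$ for $R\subseteq I$. The empty set serves all $t\ge t_q$ in the definition of $J$-covered. For $1\le a\le q$, any $R\subseteq I$ with $w(I\setminus R)<t_a<\rho_J(R)$ serves all $t\in[t_{a-1},t_a)$. By independence and Lemma \ref{lem:mass}, the probability that there is no such $R$ is
\[
\prod_{R\subseteq I:\ w(I\setminus R)<t_a}(1-\pi(R,t_a))^J\le e^{-J/(n+1)}.
\]
There are at most $3^n$ pairs $(I,a)$. Thus $\Pr[J(D)>J]\le\min\{1,3^ne^{-J/(n+1)}\}$, and summing over $J$ gives $\E J(D)=O(n^2)$. There are countably many finite sets of individuals, so with probability one all $J(S)$ are finite.

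Property (H1) holds because $J(S)\le J(S')$ for $S\subseteq S'$. For (H2), let $t=(m-1)(\ell-w(S))$. Since $S$ is $J(S)$-covered, some $R\subseteq S$ has $w(S\setminus R)\le t<\rho_{J(S)}(R)$. This $R$ lies in $\cH(S,\ell)$, because
\[
\theta(\ell-w(R))=\theta\big(\ell-w(S)+w(S\setminus R)\big)\le\theta m(\ell-w(S))=t. \qedhere
\]
\end{proof}

\subsection{Error Bounds}

\begin{lemma}\label{lem:error}
For any hub system, $\Phi f(D)$ is bracketed by $f$ at $D$.
\end{lemma}

\begin{proof}
The pair $(S,\ell)=(D,w(D))$ shows that $\Phi f(D)\le\max_{R\subseteq D}(f(R)-w(D\setminus R))$. For the other direction, take any admissible $(S,\ell)$ and let $R$ be given by (H2). Since $K-1=2(m-1)$, the bracket in \eqref{eq:g} is at least
\[
w(D\setminus S)+2w(S\setminus R)+f(R)-w(S\setminus R)=f(R)+w(D\setminus R).
\]
Therefore $\Phi f(D)\ge\min_{R\subseteq D}(f(R)+w(D\setminus R))$.
\end{proof}

\subsection{Query Bounds}

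\begin{lemma}\label{lem:count}
If $|D|=n$, then $\E|\cH(D)|\le(1+nb^{n-1})\,\E J(D)$.
\end{lemma}

\begin{proof}
Let $X_j$ be the number of $R\subseteq D$ with $r_j(R)>\theta w(D\setminus R)$. The set $R=D$ contributes at most $1$. For $R\ne D$, use \eqref{eq:pi} with $t=\theta w(D\setminus R)$ and expand
\[
te^{-t\lambda}=\sum_{y\in D\setminus R}\theta\Delta_ye^{-\theta\lambda\Delta_y}\prod_{i\in D\setminus R,\ i\ne y}e^{-\theta\lambda\Delta_i}.
\]
For fixed $y$, the sum over $R\subseteq D-x_y$ factors, and we get
\[
\E X_j\le1+\sum_{y\in D}\int_0^\infty\theta\Delta_ye^{-\theta\lambda\Delta_y}\prod_{i\in D,\ i\ne y}\big(1-e^{-\lambda\Delta_i}+e^{-\theta\lambda\Delta_i}\big)\,d\lambda .
\]
Each factor of the product is at most $b$, by \eqref{eq:b} with $z=e^{-\lambda\Delta_i/m}$. What remains in each integral is a probability density. Hence $\E X_j\le1+nb^{n-1}$.

Finally, $|\cH(D)|\le\sum_{j\ge1}\one[J(D)\ge j]\,X_j$. The event $J(D)\ge j$ depends only on reaches with index less than $j$, so it is independent of $X_j$. Taking expectations proves the lemma.
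\end{proof}

\subsection{Proof of Theorem \ref{thm:queries}}

\begin{proof}
Lemmas \ref{lem:sens}, \ref{lem:system} and \ref{lem:error}, with Fact \ref{fact:bracket}, give \eqref{eq:guarantee} for $g=\Phi f$. Lemmas \ref{lem:system} and \ref{lem:count} give the number of queries.

For fixed $S$, a set $R\subseteq S$ belongs to $\cH(S,\ell)$ exactly when $\ell<w(R)+\rho_{J(S)}(R)/\theta$. So the points of $L_S$ divide $[w(D),\infty)$ into left-closed intervals on which $\cH(S,\ell)$ is constant. On each of them the bracket increases with $\ell$, and therefore the algorithm outputs $\Phi f(D)$.

Testing whether $I$ is $j$-covered amounts to sorting $2^{|I|}$ intervals. Finding all $J(S)$ thus takes $O(n3^nJ(D))$ steps. The main loop takes $O(n\sum_{S\subseteq D}4^{|S|})=O(n5^n)$ steps. The expected total is $O(6^n)$.
\end{proof}

\section{Optimality and Hardness}\label{sec:opt}

We now show that our function keeps the approximation guarantee of \cite{CD20}, and that its number of queries is optimal up to a polynomial factor.

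\subsection{Optimality guarantees}

\begin{corollary}
Suppose $g$ satisfies \eqref{eq:guarantee}. Let $f^*$ be any function on the subsets of $D$ with $\Delta_i(f^*)\le\Delta_i$ for all $i$. Then
\[
\max_{S\subseteq D}|f(S)-g(S)|\le2\max_{S\subseteq D}|f(S)-f^*(S)|.
\]
\end{corollary}

\begin{proof}
For $R\subseteq S\subseteq D$ we have $|f^*(S)-f^*(R)|\le w(S\setminus R)$. Hence
$|f(S)-f(R)|-w(S\setminus R)\le|f(S)-f^*(S)|+|f(R)-f^*(R)|$, which bounds $V_f(S)$ as required.
\end{proof}

\subsection{Hardness of faster preprocessing}

The lower bound needs accuracy only where the error bound of \cite{CD20} is zero. It allows adaptive queries anywhere in $\cD$, and it allows both guarantees to fail with constant probability.

\begin{theorem}\label{thm:lower}
Let all $\Delta_i=1$ and let $K\ge1$. Consider an algorithm that, given a seed and query access to $f:\cD\to\R$, evaluates a function $g:\cD\to\R$. Suppose that for each $f$, with probability at least $2/3$ over the seed, $g$ has stretch $K$ and $g(S)=f(S)$ for all $S$ with $W_f(S)=0$. Then, for the function $f_0(R)=|R|$ and any database $D$ with $n$ entries, the expected number of queries is at least
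\[
\frac{b(K)^n}{3(n+1)}\quad\text{if }K>1,\qquad\text{and}\qquad\frac{2^n}{3}\quad\text{if }K=1.
\]
\end{theorem}

\begin{proof}
Let $m=(K+1)/2$. Fix $0\le k\le n$, let $a=\lfloor mk\rfloor$, and choose $\delta>0$ with $mk+\delta/2\le a+1$. For $S\subseteq D$ with $|D\setminus S|=k$, define
\[
f_S(R)=\begin{cases}\min\{\,|R|,\ n-Kk-\delta+|S\setminus R|\,\},&R\subseteq S,\\ |R|,&\text{otherwise.}\end{cases}
\]
On the subsets of $S$ this is the minimum of two functions of sensitivity $1$, so $W_{f_S}(S)=0$. When the algorithm succeeds on $f_S$, we get $g(S)=n-Kk-\delta$, and so $g(D)\le n-\delta$. When it succeeds on $f_0$, we get $g(D)=n$. With probability at least $1/3$ it succeeds on both with the same seed. In that case its run on $(f_0,D)$ must query some $R$ with $f_S(R)\ne f_0(R)$.

Such an $R$ is a subset of $S$. Writing $t=|D\setminus R|$, it satisfies $n-Kk-\delta+t-k<n-t$. That is, $t<mk+\delta/2$, so $t\le a$.

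If $K=1$, this forces $R=S$. Each of the $2^n$ subsets is then queried with probability at least $1/3$.

If $K>1$, one query serves at most $\binom ak$ sets $S$. The expected number of queries is therefore at least $\frac13\binom nk/\binom ak$. A binomial probability is at most one, so $\binom ak m^{-k}\theta^{a-k}\le1$. Since $a-k\le(m-1)k$, this gives $\binom ak\le(b-1)^{-k}$. The expectation is thus at least $\frac13\binom nk(b-1)^k$ for every $k$, and these $n+1$ quantities sum to $b^n/3$.
\end{proof}

\section{Efficient Implementation}\label{sec:time}

Algorithm \ref{alg:main} makes few queries but still enumerates all subsets. In this section we confine the enumeration to one block of individuals at a time. The blocks cannot be chosen according to the size of the input, since one function must serve all databases. Geometrically decreasing blocks work for all sizes at once.

\begin{theorem}\label{thm:time}
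Fix $K>1$ and $\{\Delta_i\}$. There is an algorithm that, with probability one over its seed, computes for every $f:\cD\to\R$ a function $g$ satisfying \eqref{eq:guarantee}. On a database with $n$ entries it makes only nonadaptive subset queries, and its expected running time is at most
\[
(T(n)+1)\cdot b(K)^n\cdot2^{O(K\log^2n)} .
\]
The implied constant is absolute. In particular, it does not depend on $\{\Delta_i\}$ or $\cD$.
\end{theorem}

\subsection{Preprocessing one block at a time}

For a set $B$ of individuals, let $D\cap B$ denote the entries of $D$ that belong to them, and let $D\setminus B$ denote the other entries. Define $\Phi_Bf(D)$ by applying $\Phi$ to the function $R\mapsto f(R\cup(D\setminus B))$ and evaluating the result at $D\cap B$.

\begin{lemma}\label{lem:block}
For every $f$ and $B$:
\begin{enumerate}
\item $\Delta_i(\Phi_Bf)\le K\Delta_i$ for $i\in B$;
\item $\Delta_i(\Phi_Bf)\le\Delta_i(f)$ for $i\notin B$;
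\item $\Phi_Bf(D)$ is bracketed by $f$ at $D$, and it equals $f(D)$ if $D\cap B=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts 1 and 3 are Lemmas \ref{lem:sens} and \ref{lem:error}, with $D\setminus B$ held fixed. For part 2, adding $x_i$ does not change $D\cap B$. It therefore changes none of the index sets or weights in \eqref{eq:g}. It changes each function value there by at most $\Delta_i(f)$, and maxima and infima preserve this bound.
\end{proof}

Let $p=(b-1)/5$. Extend the seed by giving each individual an independent \emph{label}, equal to $j\ge1$ with probability $p_j=p(1-p)^{j-1}$. Let $B_j$ be the set of individuals with label $j$, and define
\begin{equation}\label{eq:product}
g(D)=\big(\Phi_{B_1}\Phi_{B_2}\cdots\Phi_{B_q}f\big)(D),
\end{equation}
where $q$ is at least the largest label in $D$. The value does not depend on $q$. Indeed, each operator reads only subsets of its argument, and on subsets of $D$ a block disjoint from $D$ acts as the identity.

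\begin{lemma}\label{lem:product}
With probability one, for every $f$ the function \eqref{eq:product} satisfies \eqref{eq:guarantee}.
\end{lemma}

\begin{proof}
To compare $D$ and $D+x_i$, take one $q$ that is valid for both. If $i\in B_j$, then $\Phi_{B_j}$ makes the sensitivity to $i$ at most $K\Delta_i$. The operators $\Phi_{B_{j-1}},\dots,\Phi_{B_1}$ do not increase it.

For the error, suppose that $y$ is bracketed by $h$ at $D$, and that $h(S)$ is bracketed by $f$ at $S$ for every $S$. Then for suitable $R\subseteq S\subseteq D$,
\[
y\ge h(S)+w(D\setminus S)\ge f(R)+w(S\setminus R)+w(D\setminus S)=f(R)+w(D\setminus R).
\]
The upper bound is symmetric, so $y$ is bracketed by $f$ at $D$. By induction on the number of operators, so is $g(D)$. Fact \ref{fact:bracket} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:time}}

\begin{proof}
By Lemma \ref{lem:product}, only the running time remains. Let $n_j=|D\cap B_j|$ and $h_j=|\cH(D\cap B_j)|$, so that $h_j=1$ when $n_j=0$. We evaluate \eqref{eq:product} recursively, skipping empty blocks. A call at level $j$ runs Algorithm \ref{alg:main} on $D\cap B_j$, and answers each of its $h_j$ queries by a call at the next non-empty level. Thus a non-empty level $j$ has $\prod_{a<j}h_a$ calls, and $f$ is queried $\prod_ah_a$ times. Let $\tau_j$ be the cost of one call at level $j$, not counting its recursive calls.

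Condition on the labels. The pairs $(h_j,\tau_j)$ are then independent, because they depend on reaches of subsets of disjoint sets. By Theorem \ref{thm:queries}, there is $A=O(n^3)$ such that $h_j$ and $\tau_j$ have conditional means at most $Ab^{n_j}$ and $A6^{n_j}$ when $n_j>0$. The expected number of queries and the expected cost of all calls are therefore at most
\begin{align*}
Z_1&=\E\prod_{a\ge1}\big(1+A\one[n_a>0]\big)b^{n_a},\\
Z_2&=\sum_{j\ge1}\E\Big[A\one[n_j>0]\,6^{n_j}\prod_{a<j}\big(1+A\one[n_a>0]\big)b^{n_a}\Big],
\end{align*}
respectively.

Expand the products. Each of $Z_1$ and $Z_2$ becomes a sum, with at most one term for each finite set $\cL$ of labels, of
\begin{equation}\label{eq:term}
A^{|\cL|}\ \E\Big[\one[\,n_a>0\text{ for all }a\in\cL\,]\prod_{i\in D}c(\text{label of }i)\Big].
\end{equation}
In $Z_1$, the function $c$ is constantly $b$. In $Z_2$ we have $j=\max\cL$, and $c(a)$ is $b$, $6$ or $1$ according as $a<j$, $a=j$ or $a>j$. In both cases $c\le6$ and $c$ has mean $b$ on a random label. In the second case this is because, given that the label is at least $j$, the mean is $6p+(1-p)=b$.

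Take a union bound over the choice of a distinct individual of $D$ for each label in $\cL$. By independence of the labels, \eqref{eq:term} is at most $b^n\prod_{a\in\cL}(6Anp_a)$. Summing over $\cL$ gives
\[
Z_1,Z_2\le b^n\prod_{a\ge1}(1+6Anp_a).
\]
Let $a_0=\lceil\ln(6An)/p\rceil$. Then $\sum_{a>a_0}6Anp_a=6An(1-p)^{a_0}\le1$, so the product is at most $e\,(1+6An)^{a_0}$. Since $1/p=5m\,\theta^{-(m-1)}\le5em$, this is $2^{O(K\log^2n)}$. Sampling and sorting the labels of $D$ fits within the same bound.
\end{proof}

\section{Sensitivity preprocessing for personalized privacy}\label{sec:privacy}

A mechanism $\mathcal M$ is \emph{$\{\epsilon_i\}$-personally differentially private} if adding or removing the entry of individual $i$ changes the probability of any event by a factor of at most $e^{\epsilon_i}$. The Laplace construction of \cite{CD20} applies to our function unchanged.

\begin{corollary}
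Let $\epsilon_i>0$ and suppose that $s=\sup_i\Delta_i/\epsilon_i$ is positive and finite. For any black box $f$ and any $K>1$, there is an $\{\epsilon_i\}$-personally differentially private mechanism with the running time of Theorem \ref{thm:time}. Its output is Laplace noise of scale $Ks$ added to a number within $V_f(D)$ of $f(D)$.
\end{corollary}

\begin{proof}
Add the noise to $g(D)$. For almost every seed, the output densities at $D$ and $D+x_i$ differ by a factor of at most $e^{K\Delta_i/(Ks)}\le e^{\epsilon_i}$. The seed is independent of the data, so the bound also holds after averaging over it.
\end{proof}

\section{Extension to finite populations without stretch}\label{sec:cube}

In this section $\cD$ consists of all subsets of $[N]$. Let $d(D,S)=w(D\triangle S)$, where $\triangle$ denotes symmetric difference.

\begin{theorem}\label{thm:cube}
For any $f:\cD\to\R$ and non-negative $\{\Delta_i\}$, a deterministic nonadaptive algorithm gives $(T(N)+1)(5/4)^{N+o(N)}$ time access to a function $g$ with $\Delta_i(g)\le\Delta_i$ for all $i$ and
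\[
|f(D)-g(D)|\le\max_{S\subseteq[N]}\big(|f(D)-f(S)|-d(D,S)\big)\qquad\text{for all }D.
\]
In particular, $g=f$ if $\Delta_i(f)\le\Delta_i$ for all $i$.
\end{theorem}

At $D=[N]$, where the algorithm of \cite{CD20} makes $2^N$ queries, the error bound is exactly $V_f(D)$. For smaller $D$ it also involves sets not contained in $D$, which is why Theorem \ref{thm:lower} does not apply.

\subsection{Common hubs for walks}

We first work with a population $[B]$, which will be a small block of $[N]$.

\begin{lemma}\label{lem:labels}
One can assign to each $D\subseteq[B]$ a family $Q_0(D)$ of at most $(5/4)^B2^{O(\sqrt{B\log2B})}$ subsets of $[B]$ with the following property. For every non-empty family $\mathcal P$ of at most $2B^2$ subsets of $[B]$, there is $R\in\bigcap_{D\in\mathcal P}Q_0(D)$ with $\bigcap\mathcal P\subseteq R\subseteq\bigcup\mathcal P$.
\end{lemma}

\begin{proof}
Let $h=\sqrt{B\ln(2B)}$ and $A=8B^34^h$. Give each $R\subseteq[B]$ an independent uniform $U_R\in[0,1]$, and put $R\in Q_0(D)$ if $U_R\le A\,4^{-|R\triangle D|}$.

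The size of $Q_0(D)$ is a sum of independent indicators with mean at most $\mu=A(5/4)^B$. By the Chernoff bound it exceeds $6\mu$ with probability at most $2^{-6\mu}$. So all $2^B$ sizes are at most $6\mu$, except with probability less than $1/4$.

Fix $\mathcal P$ and let $j=|\bigcup\mathcal P\setminus\bigcap\mathcal P|$. For $R$ uniform between $\bigcap\mathcal P$ and $\bigcup\mathcal P$, and for $D\in\mathcal P$, the size $|R\triangle D|$ is binomial with parameters $j$ and $1/2$. By Hoeffding's inequality it exceeds $j/2+h$ with probability at most $e^{-2h^2/B}=1/(4B^2)$. Hence at least $2^{j-1}$ of these sets $R$ are within $j/2+h$ of every member of $\mathcal P$. Any one of them has the required property if $U_R\le A4^{-j/2-h}=8B^32^{-j}$. The probability that none does is at most $e^{-4B^3}$. There are at most $2^{2B^3}$ families $\mathcal P$, so the total failure probability is again less than $1/4$.
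\end{proof}

Number the individuals so that $\Delta_1\ge\dots\ge\Delta_B$, and let
\[
Q(D)=\bigcup_{k=0}^BQ_0(D\cap[k]).
\]
A \emph{walk} is a sequence $P=(D_0,\dots,D_L)$, with $L\ge0$, in which each step toggles (adds or removes) one individual. Its length is $\operatorname{len}(P)=\sum_td(D_{t-1},D_t)$. We write $Q(P)=\bigcap_tQ(D_t)$.

\begin{lemma}\label{lem:walk}
Every walk $P$ has some $R\in Q(P)$ with $d(D_0,R)+d(R,D_L)\le\operatorname{len}(P)$.
\end{lemma}

\begin{proof}
Let $k\in\{0,\dots,B\}$ be largest such that each individual in $[k]$ is toggled fewer than $2B$ times. The sets $D_t\cap[k]$ form a family with at most $1+B(2B-1)\le2B^2$ members. Let $R\subseteq[k]$ be given by Lemma \ref{lem:labels} for this family. Then $R\in Q(P)$.

We compare contributions to the two sides of the inequality. An individual $i\le k$ contributes $0$ to the left side if it is never toggled, $\Delta_i$ if it is toggled once, and at most $2\Delta_i$ otherwise. In each case this is at most its contribution to $\operatorname{len}(P)$. If $k<B$, the remaining individuals together contribute at most $2B\Delta_{k+1}$ to the left side. Individual $k+1$ alone contributes at least this much to $\operatorname{len}(P)$.
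\end{proof}

\subsection{Proof of Theorem \ref{thm:cube}}

\begin{proof}
On the population $[B]$, define
\[
\Psi f(D)=\inf_{P=(D_0,\dots,D_L),\ D_0=D}\Big[\operatorname{len}(P)+\max_{R\in Q(P)}\big(f(R)-d(R,D_L)\big)\Big].
\]
This reads $f$ only on $Q(D)$. Lemma \ref{lem:walk} and the walk with $L=0$ give
\begin{equation}\label{eq:cubebracket}
\min_R\big(f(R)+d(D,R)\big)\le\Psi f(D)\le\max_R\big(f(R)-d(D,R)\big).
\end{equation}
Prepending a step that toggles $i$ adds $\Delta_i$ to the length, keeps the endpoint, and can only shrink $Q(P)$. Hence $\Delta_i(\Psi f)\le\Delta_i$.

We may assume $N\ge4$. Split $[N]$ into blocks of size $B=\lfloor\log_2\log_2N\rfloor$, with one block possibly smaller. Let $g$ be the result of applying $\Psi$ to each block in turn, as in Section \ref{sec:time}. As in Lemma \ref{lem:block}, each application enforces the sensitivities in its own block and increases none outside it. So $\Delta_i(g)\le\Delta_i$ for all $i$. By the triangle inequality for $d$, the bounds \eqref{eq:cubebracket} compose as in Lemma \ref{lem:product}. They therefore hold for $g$, with $R$ ranging over the subsets of $[N]$. This gives the error bound.

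It remains to bound the time. Among the maps $Q_0$ with the property in Lemma \ref{lem:labels}, we find one that minimizes $\max_D|Q_0(D)|$ by exhaustive search. There are $2^{4^B}\le2^{\log_2^2N}$ candidates, and each is checked in time $2^{O(B^3)}$.

The maximum in the definition of $\Psi$ depends only on the endpoint of $P$ and the set of databases it visits. There are at most $2^B2^{2^B}\le N\log_2N$ such states. Given the values on $Q(D)$, a shortest-path computation on these states evaluates $\Psi f(D)$ in time polynomial in $N$. The recursion over blocks has depth at most $N$, and its number of leaves is at most
\[
\Big((B+1)(5/4)^B2^{O(\sqrt{B\log2B})}\Big)^{\lceil N/B\rceil}=(5/4)^{N+o(N)}. \qedhere
\]
\end{proof}

\subsection{Optimality among nonadaptive algorithms}

The query sets of a nonadaptive algorithm must essentially form a hub labeling. This observation follows the reduction to spanners in \cite{JR13}, and the count below is a direct form of the bound in \cite{GRS13}.

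\begin{proposition}\label{prop:cubelower}
Let all $\Delta_i=1$. Consider an algorithm whose query set $Q(D)$ depends only on $D$ and a seed. Suppose that its output has sensitivity at most $1$ for every $f$ and every seed. Suppose also that each $f$ of sensitivity at most $1$ is reproduced exactly with probability at least $2/3$. Then $\E|Q(D)|\ge(5/4)^N/(6(N+1))$ for some $D$.
\end{proposition}

\begin{proof}
Let $j=\lfloor(N+1)/5\rfloor$. This value maximizes $\binom Nj4^{-j}$ and satisfies $2j\le N$. Fix $D,D'$ at distance $2j$, and let $C=\{R:D\cap D'\subseteq R\subseteq D\cup D'\}$. Put $f_1(R)=d(D,R)$ and $f_2=f_1+\one_C$. A step that leaves $C$ increases $f_1$ by one, so both functions have sensitivity at most $1$.

With probability at least $1/3$, the algorithm reproduces both. In that case $Q(D)\cap Q(D')$ meets $C$. Otherwise some function would agree with $f_1$ on $Q(D)$ and with $f_2$ on $Q(D')$. On that function the algorithm would output $0$ at $D$ and $2j+1$ at $D'$, violating the sensitivity bound.

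Given $R\in Q(D)\cap Q(D')\cap C$, one of $D,D'$ is at distance $t\ge j$ from $R$. Charge the ordered pair $(D,D')$ to that database's query of $R$. Given that database and $R$, there are at most $\binom{N-t}{2j-t}\le\binom{N-j}{j}$ choices for the other. Therefore
\[
2\binom{N-j}{j}\sum_D\E|Q(D)|\ge\frac13\,2^N\binom N{2j}.
\]
The claim follows, since
\[
\binom N{2j}\Big/\binom{N-j}{j}=\binom Nj\Big/\binom{2j}{j}\ge\binom Nj4^{-j}\ge\frac{(5/4)^N}{N+1}. \qedhere
\]
\end{proof}

\section{Future Directions}\label{sec:future}

Three questions remain open. First, Theorem \ref{thm:time} bounds the expected running time, and we do not know whether a deterministic algorithm can achieve the base $b(K)$ over an infinite population. Second, Proposition \ref{prop:cubelower} covers only nonadaptive algorithms, so adaptive filters might beat $5/4$. Third, \cite{CD20} give polynomial-time implementations for the mean, median and variance. It would be useful to know which further statistics become tractable once a constant stretch is allowed.

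\end{document}
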